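\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\rad}[1]{\mathbb R^{#1}}
\newcommand{\psd}[1]{\mathcal S_+^{#1}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}

\title{\Large Bad semidefinite programs: a proof by one separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feasible semidefinite system is badly behaved if some linear objective has a finite optimal value that no dual solution matches. Pataki characterized these systems by an excluded matrix, and the well behaved systems by two complementary conditions. His shortest proof builds two normal forms and applies the strong duality theorem twice.

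We prove both characterizations from scratch, using neither normal forms nor strong duality. We go around the cycle of implications in the opposite direction. Two of the three implications then take a few lines of linear algebra, and the third takes one separation of a point from a compact convex set. The proof also bounds the trace of an optimal dual solution. The normal forms, and the closedness criterion for linear images of the semidefinite cone, follow as corollaries.
\end{abstract}

\section{Introduction. Main results}

A semidefinite program (SDP) optimizes a linear function subject to a linear matrix inequality. Given real symmetric $n\times n$ matrices $A_1,\dots,A_m,B$, put
\[
\A(x)=\sum_{i=1}^m x_iA_i,\qquad \A^*(Y)=(A_1\bullet Y,\dots,A_m\bullet Y)^T,
\]
where $S\bullet T=\trace(ST)$. The SDP with objective $c\in\rad m$ and its dual are
\begin{align}
&\sup\,\{\,c^Tx \;:\; \A(x)\preceq B\,\}, \tag{$P_c$}\label{P}\\
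&\inf\,\{\,B\bullet Y \;:\; \A^*(Y)=c,\ Y\succeq0\,\}. \tag{$D_c$}\label{D}
\end{align}
Here $S\preceq T$ means that $T-S$ is positive semidefinite (psd). Feasible $x$ and $Y$ obey weak duality, since $B\bullet Y-c^Tx=(B-\A(x))\bullet Y\ge0$. Unlike in linear programming, however, there may be no $Y$ whose value equals the primal optimum.

\begin{Example}\label{ex}
For a parameter $0\le\alpha\le1$, consider this variant of a standard example:
\[
\sup\ -x_1\quad\text{s.t.}\quad
x_1\begin{pmatrix}0&0&1\\0&1&0\\1&0&-\alpha\end{pmatrix}\preceq
\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix}.
\]
The constraint forces $x_1\le0$ and $x_1^2\le\alpha x_1$, so $x_1=0$ and the optimal value is $0$. A dual solution $Y=(y_{ij})$ of value $0$ has a zero first row and satisfies $\alpha y_{33}=1+y_{22}$. Such a solution exists when $\alpha>0$, but not when $\alpha=0$.
\end{Example}

Following Pataki \cite{P17,P19}, we call a feasible system
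\begin{equation}\label{sys}\tag{$P_{SD}$}
\A(x)\preceq B
\end{equation}
\emph{well behaved} if, whenever \eqref{P} has a finite optimal value, \eqref{D} has a feasible solution of that value. Otherwise it is \emph{badly behaved}. Good behavior is also known as uniform LP duality \cite{DJK}. The matrices $B-\A(x)$ with $x$ feasible are the \emph{slacks} of the system.

\begin{Assumption}\label{ass}
The system \eqref{sys} is feasible, and $Z=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$ is a slack of maximum rank, where $0\le r\le n$.
\end{Assumption}

This is the normalization of \cite{P17,P19}. Any feasible system can be brought to it by applying one congruence to all the data, which does not affect its behavior. We split each symmetric $n\times n$ matrix $M$ into blocks $M_{11},M_{12},M_{12}^T,M_{22}$ in the same way as $Z$, and we write $\R(\cdot)$ for the column space.

The two theorems below are due to Pataki \cite[Theorems 1 and 2]{P19}. Our contribution is their proof.

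\begin{Theorem}\label{bad}
Under Assumption \ref{ass}, bad behavior of \eqref{sys} is equivalent to the following.

\smallskip\noindent
{\bf Bad condition:} Some $V=\A(x)$ has $V_{22}\succeq0$ and $\R(V_{12}^T)\not\subseteq\R(V_{22})$.
\end{Theorem}

\begin{Theorem}\label{good}
Under Assumption \ref{ass}, good behavior of \eqref{sys} is equivalent to the following two conditions together.

\smallskip\noindent
{\bf Good condition 1:} Some positive definite $U$ has $(A_i)_{22}\bullet U=0$ for $i=1,\dots,m$.

\smallskip\noindent
{\bf Good condition 2:} Every $V=\A(x)$ with $V_{22}=0$ has $V_{12}=0$.
\end{Theorem}

In Example \ref{ex} we have $Z=B$. For $\alpha=0$ the Bad condition holds with $V=A_1$. For $\alpha>0$ the Good conditions hold with $U=\diag(1,1/\alpha)$.

The first proof of these characterizations \cite{P17} rests on a closedness criterion for linear images of convex cones \cite{P07}. Later papers on such images \cite{JS,PT} quote the result and develop it in other directions. The simplest earlier proof that we know is that of \cite{P19}, which establishes
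\[
\text{Good conditions}\ \Longrightarrow\ \text{well behaved}\ \Longrightarrow\ \text{Bad condition fails}\ \Longrightarrow\ \text{Good conditions}.
\]
Each of the first two arrows passes through a normal form. The first and third arrows invoke strong duality under Slater's condition, for a reduced SDP and for an auxiliary pair of SDPs respectively.

We reverse all three arrows:
\begin{equation}\label{cycle}
\text{well behaved}\ \Longrightarrow\ \text{Good conditions}\ \Longrightarrow\ \text{Bad condition fails}\ \Longrightarrow\ \text{well behaved}.
\end{equation}
In this order no theorem of the alternative is needed to find $U$, because good behavior supplies it. Only the last arrow needs convex analysis. There we obtain the whole dual solution at once, by showing that $c$ cannot be separated from a certain compact set.

Several ingredients have been used before. From \cite{P19} we keep the replacement of $B$ by $Z$, the block structure of slacks and of dual solutions of value zero, and the Schur complement computation \eqref{schur}. Testing good behavior on objectives that are constant on the feasible set corresponds to one of the conditions in \cite[Theorem 1.1]{P07}. Similar test objectives are used for copositive systems in \cite[Section 3]{KTD}. The last arrow follows the classical principle that a linear error bound yields an exact penalty, and hence multipliers; see \cite[Proposition 2.4.3]{Clarke} and \cite{BBL}. We assume no result from these works.

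Section \ref{proofs} proves \eqref{cycle} and then recovers the normal forms. Section \ref{closed} treats linear images of the psd cone, and Section \ref{discussion} compares the two proofs.

\subsection{Notation and preliminaries}

We write $S\oplus T$ for a block diagonal matrix. Vectors carry the Euclidean norm, matrices carry the Frobenius norm, and $\|\A\|=\max_{\|x\|\le1}\|\A(x)\|$. For a symmetric matrix $M$ let
\[
\rho(M)=\max_{\|p\|\le1}p^TMp .
\]
This function is nonnegative, continuous and positively homogeneous, and $M\preceq\rho(M)I$. A matrix of order zero has $\rho=0$ and counts as positive definite, so the cases $r=0$ and $r=n$ need no separate treatment.

We use two facts about a psd matrix $S$. If $S\bullet U=0$ for a positive definite $U$, then $S=0$. If $S_{11}=0$, then $S_{12}=0$. We also use separation, in its most basic form.

\medskip\noindent
{\bf Separation.} \emph{Let $K\subseteq\rad m$ be compact and convex, and let $c\in\rad m$. If for each $x\in\rad m$ some $y\in K$ has $x^Ty\ge x^Tc$, then $c\in K$.}

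\medskip\noindent
Indeed, let $y_0$ be the point of $K$ nearest to $c$, and take $x=c-y_0$. Every $y\in K$ has $x^Ty\le x^Ty_0=x^Tc-\|x\|^2$, so the hypothesis forces $x=0$.

\section{Proofs and examples}\label{proofs}

Write $Z=B-\A(x^0)$. Replacing $B$ by $Z$ subtracts $c^Tx^0$ from the primal optimal value and from the value of every dual solution. It changes neither the slacks nor the conditions in the theorems. So in this section we assume $B=Z$. In particular, $x=0$ is feasible.

Define the subspace
\[
N=\{\,x\in\rad m \;:\; \A(x)_{12}=0,\ \A(x)_{22}=0\,\}.
\]
If $S=Z-\A(x)$ is a slack, then so is $(S+Z)/2$, whose kernel is $\ker S\cap\ker Z$. Since $Z$ has maximum rank, $S$ must vanish on $\ker Z$. Hence
\begin{equation}\label{feas}
\text{every feasible $x$ lies in $N$.}
\end{equation}

\subsection{From good behavior to the Good conditions}\label{s1}

Suppose that \eqref{sys} is well behaved, and let $E$ be any symmetric matrix with $E_{11}=0$. For $c=\A^*(E)$, the objective $c^Tx=\A(x)\bullet E$ vanishes on $N$, so its optimal value is $0$. Thus some $Y\succeq0$ has $\A^*(Y)=\A^*(E)$ and $Z\bullet Y=0$. The last equation gives $Y=0\oplus Y_{22}$, and therefore
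\[
V\bullet E=V_{22}\bullet Y_{22}\qquad\text{for all }V=\A(x).
\]
The choice $E=0\oplus(-I)$ gives Good condition 1, with $U=I+Y_{22}$. If $V=\A(x)$ has $V_{22}=0$, then the choice $E=V-(V_{11}\oplus0)$ gives $2\|V_{12}\|^2=0$, which is Good condition 2. \qed

\subsection{The Good conditions exclude the Bad condition}\label{s2}

Let $V=\A(x)$ have $V_{22}\succeq0$. By Good condition 1 we have $V_{22}\bullet U=0$, so $V_{22}=0$. Good condition 2 then gives $V_{12}=0$, so $\R(V_{12}^T)\subseteq\R(V_{22})$. \qed

\subsection{If the Bad condition fails, then the system is well behaved}\label{s3}

Suppose that the Bad condition fails, and let \eqref{P} have finite optimal value $v$. Note that $v\ge0$. We prove one inequality on $N$ and one on $N^\perp$, and then combine them.

\medskip\noindent
\emph{On $N$.} If $u\in N$ and $s>\rho(\A(u)_{11})$, then $u/s$ is feasible, so $c^Tu\le vs$. Hence
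\begin{equation}\label{onN}
v\,\rho(\A(u)_{11})\ge c^Tu\qquad\text{for all }u\in N.
\end{equation}

\noindent
\emph{On $N^\perp$.} Suppose that $\rho(\A(w)_{22})=0$, and put $V=-\A(w)$. Then $V_{22}\succeq0$. As the Bad condition fails, $V_{12}^T=V_{22}D$ for some matrix $D$. For small $\epsilon>0$ we get
\begin{equation}\label{schur}
Z+\epsilon V=
\begin{pmatrix}I+\epsilon(V_{11}-D^TV_{22}D)&0\\0&0\end{pmatrix}
+\epsilon\begin{pmatrix}D^T\\ I\end{pmatrix}V_{22}\begin{pmatrix}D&I\end{pmatrix}\succeq0 .
\end{equation}
So $\epsilon w$ is feasible, and $w\in N$ by \eqref{feas}. It follows that $\rho(\A(w)_{22})$ is positive on the unit sphere of $N^\perp$. By compactness there is $\mu>0$ with
\begin{equation}\label{offN}
\rho(\A(w)_{22})\ge\mu\|w\|\qquad\text{for all }w\in N^\perp.
\end{equation}
(If $N^\perp=\{0\}$, any $\mu>0$ will do.)

\medskip\noindent
\emph{The separation.} Put $t=(\|c\|+v\|\A\|)/\mu$, and consider the compact convex set
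\[
\Y=\{\,Y_{11}\oplus Y_{22}\succeq0 \;:\; \trace Y_{11}\le v,\ \trace Y_{22}\le t\,\}.
\]
Given $x\in\rad m$, write $x=u+w$ with $u\in N$ and $w\in N^\perp$. Let $p$ and $q$ attain the maxima that define $\rho(\A(u)_{11})$ and $\rho(\A(w)_{22})$. Then $Y=v\,pp^T\oplus t\,qq^T$ lies in $\Y$, and \eqref{onN} and \eqref{offN} give
\begin{align*}
\A(u)\bullet Y&=v\,\rho(\A(u)_{11})\ \ge\ c^Tu,\\
\A(w)\bullet Y&\ge-v\|\A\|\,\|w\|+t\mu\|w\|\ =\ \|c\|\,\|w\|\ \ge\ c^Tw .
\end{align*}
Adding these, we get $x^T\A^*(Y)\ge x^Tc$. Since $x$ was arbitrary, separation yields $c\in\A^*(\Y)$. Thus $\Y$ contains a feasible solution of \eqref{D}. Its value $\trace Y_{11}$ is at most $v$, and so equals $v$ by weak duality. \qed

\medskip
This closes the cycle \eqref{cycle} and proves Theorems \ref{bad} and \ref{good}.

\subsection{Two byproducts: a trace bound and the normal forms}

The optimal dual solution that we found satisfies
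\begin{equation}\label{bound}
\trace Y\le v+\frac{\|c\|+v\|\A\|}{\mu},
\end{equation}
where $\mu$ does not depend on $c$.

\begin{Example}[Example \ref{ex} continued]
Let $0<\alpha\le1$. Here $N=\{0\}$ and $\A(w)_{22}=\diag(w,-\alpha w)$, so \eqref{offN} holds with $\mu=\alpha$. For $c=-1$ we have $v=0$, and \eqref{bound} reads $\trace Y\le1/\alpha$. This is sharp, because every optimal dual solution has $\alpha y_{33}=1+y_{22}$. As $\alpha\to0$ these solutions escape to infinity, and at $\alpha=0$ none is left.
\end{Example}

The normal forms of \cite{P17,P19} now come from a choice of basis. To \emph{reformulate} \eqref{sys}, we replace $B$ by $Z$ and each $A_i$ by $\A(b_i)$, where $b_1,\dots,b_m$ is a basis of $\rad m$. This is an affine change of variables, so it preserves good and bad behavior. (Pataki also allows certain congruences. They too preserve the behavior, and we do not need them.)

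\begin{Corollary}[{\cite[Corollary 1]{P19}}]
Consider reformulations of \eqref{sys} of the shape
\begin{equation}\label{nf}
\sum_{i\le k}x_i\begin{pmatrix}F_i&0\\0&0\end{pmatrix}
+\sum_{i>k}x_i\begin{pmatrix}F_i&G_i\\G_i^T&H_i\end{pmatrix}\preceq Z .
\end{equation}
\begin{enumerate}
\item The system is badly behaved exactly when it has such a reformulation in which $k<m$, the pairs $(G_i,H_i)$ are linearly independent, and $H_m\succeq0$.
\item The system is well behaved exactly when it has such a reformulation in which the $H_i$ are linearly independent and orthogonal to a common positive definite matrix.
\end{enumerate}
\end{Corollary}

\begin{proof}
Any basis that begins with a basis $b_1,\dots,b_k$ of $N$ gives \eqref{nf} with independent pairs $(G_i,H_i)$. If $V=\A(b)$ satisfies the Bad condition, then $b\notin N$, and we take $b_m=b$. If the Good conditions hold, then the second makes the $H_i$ independent, and the first supplies the positive definite matrix.

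Conversely, a system as in item 2 plainly satisfies both Good conditions. A system as in item 1 does not, since by Subsection \ref{s2} they would force $(G_m,H_m)=0$.
\end{proof}

\section{Which linear maps keep the semidefinite cone closed?}\label{closed}

Let $\psd n$ be the cone of psd matrices of order $n$. Every linear map from symmetric matrices to $\rad m$ has the form $\A^*$, so the case $B=0$ of the theorems answers this question. The equivalence of the first three statements below is Pataki's \cite{P17,P19}. The fourth is a condition of the type of Jameson's property (G) (see \cite{BBL}), and our proof yields it directly.

\begin{Corollary}
Suppose that the system $\A(x)\preceq0$ satisfies Assumption \ref{ass}. Then the following are equivalent.
\begin{enumerate}
\item The cone $\A^*(\psd n)$ is closed.
\item The Bad condition fails.
\item Both Good conditions hold.
\item There is a constant $\gamma$ such that each $c\in\A^*(\psd n)$ equals $\A^*(Y)$ for some $Y\succeq0$ with $\trace Y\le\gamma\|c\|$.
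\end{enumerate}
\end{Corollary}

\begin{proof}
The polar cone of $\A^*(\psd n)$ is the feasible set $\{x:\A(x)\preceq0\}$. The double polar of a convex cone is its closure \cite[Section 14]{Rock}. So \eqref{P} has a finite value, necessarily $0$, exactly when $c$ is in the closure of $\A^*(\psd n)$. Every feasible solution of \eqref{D} also has value $0$. Thus statement 1 says that the system is well behaved, and the two theorems make it equivalent to statements 2 and 3.

Assume these statements, let $c\in\A^*(\psd n)$, and write $Z=-\A(x^0)$. Once $B=0$ is replaced by $Z$, the optimal value is $v=-c^Tx^0\le\|x^0\|\,\|c\|$. So \eqref{bound} gives statement 4. Conversely, under statement 4 a convergent sequence in $\A^*(\psd n)$ has a bounded sequence of psd preimages. A limit point of these is a psd preimage of the limit.
\end{proof}

\section{Discussion and conclusion}\label{discussion}

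We proved Pataki's characterizations by three direct implications. We end with three comments.

\begin{itemize}
\item The proof in \cite{P19} assembles a dual solution in stages. It passes to a normal form, gets $Y_{11}$ from strong duality, solves linear equations for $Y_{22}$, and adds a multiple of $U$. The existence of $U$, when the Bad condition fails, needs strong duality again. Here a minimum over a sphere and one separation replace all of these steps. Strong duality under Slater's condition is itself proved along the way, as the case $r=n$ of Subsection \ref{s3}.

\item Subsection \ref{s1} uses only objectives that are constant on the feasible set. Hence a badly behaved system always has a bad objective of this kind.

\item Like the earlier proofs, ours starts from a maximum rank slack and does not say how to compute one. It also does not distinguish the objectives with a positive duality gap from those whose dual optimum is merely unattained.
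\end{itemize}

\end{document}
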